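# CONVERGENCE OF THE MULTIPLIERS IN BREGMAN'S RELAXATION METHOD UNDER ARBITRARY CONTROL, FOR SEPARABLE SUMS OF FUNCTIONS WITH QUASISYMMETRIC GRADIENTS

Claude

*Autonomous unpublished manuscript*

BREGMAN'S method [1] minimizes a strictly convex function under linear constraints by correcting one Lagrange multiplier at a time. In [1] the primal sequence is shown to converge, but the dual problem is solved only on the assumption that the multipliers have a limiting point. We prove that the multipliers converge, with finite total variation, in whatever order the constraints are treated. We assume that the problem is feasible in the open domain of the objective, and that the primal sequence has a limiting point there near which the objective is a separable sum of the kind described below. This covers objectives which are strongly convex and have a Lipschitz gradient near that point. It also covers sums of semialgebraic or analytic functions of the separate variables, however degenerate. An example shows that without separability the conclusion fails for a polynomial objective and cyclic control.

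Primal convergence under arbitrary control is known [2]. Convergence of the multipliers was proved for network constraints in [3]. For general constraints it was proved in [4, 5], under second-order non-degeneracy assumptions and for almost cyclic or greedy controls. Finite length under arbitrary control was obtained for Euclidean projections onto subspaces in [6], and onto polyhedral cones in [7]. Examples of non-convergent coordinate descent are given in [8, 9].

The results follow from an estimate for the length of a path of descent having finitely many directions. Its constant does not depend on the relative sizes of the summands, which is what allows degenerate objectives to be treated.

## 1. The length of a path of descent

Let $\eta$ be an increasing homeomorphism of $[0,\infty)$. A differentiable convex function $h$ on a Euclidean space will be called *$\eta$-regular* if its gradient is $\eta$-quasisymmetric, that is, if $\nabla h$ is injective and

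$$|\nabla h(x)-\nabla h(z)|\le\eta(t)\,|\nabla h(y)-\nabla h(z)|\quad\text{whenever } |x-z|\le t|y-z|.$$

It is *regular* if this holds for some $\eta$. Such functions are studied in [10].

Multiplication by a positive number and addition of an affine function preserve $\eta$-regularity. A strongly convex function with Lipschitz gradient is regular. So is a differentiable convex function for which $|\nabla h(x)-\nabla h(z)|$ lies between two positive multiples of $|x-z|(|z|+|x-z|)^\kappa$, where $\kappa>-1$. Examples are $|x|^q$ with $q>1$, and functions of one variable with $h''(t)$ between two positive multiples of $|t|^\kappa$.

For some $\delta=\delta(\eta)\in(0,1)$, and with $v=\nabla h(y)-\nabla h(x)$, we have

$$(v,y-x)\ge h(y)-h(x)-(\nabla h(x),y-x)\ge\delta|v||y-x|.\tag{1.1}$$

The first inequality follows from convexity. For the second, let $\eta(\tau)=1/2$. The middle expression is a non-negative function of $y$, and its gradient stays within $|v|/2$ of $v$ on the ball of radius $\tau|y-x|$ about $y$. It suffices to move across this ball in the direction $-v$.

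It follows that $h$ is strictly convex and grows faster than linearly. The inverse of a quasisymmetric map is quasisymmetric, so the conjugate of $h$ is $\eta'$-regular, with $\eta'$ depending only on $\eta$.

Let $E^n=E_0\times E_1\times\dots\times E_p$, and consider the function

$$H(\xi)=(b,\xi_0)+\sum_{j=1}^p h_j(\xi_j),\tag{1.2}$$

where every $h_j$ is $\eta$-regular. Put $s=\nabla H$ and $s_j=\nabla h_j$. The orthogonal projection of $s$ onto a subspace $U$ is denoted by $s_U$.

Fix a finite set $\mathcal A$ of vectors of norm at most 1. A *path* is a continuous piecewise linear map of a compact interval into $E^n$, with speed at most 1, each of whose finitely many segments is labelled as a *move* or a *disturbance*. The velocity of a move must belong to $\mathcal A$. For a path or subpath we write

- $L$ for the duration of its moves and $P$ for the duration of its disturbances;
- $d$ for its diameter and $d_U$ for the diameter of its projection onto $U^\perp$;
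- $\sigma=-dH/dt$ for its rate of descent.

The *oscillation* of a map on a path is the diameter of its set of values there.

The letters $C,c$ denote positive constants which depend only on $\mathcal A$, $\eta$, the decomposition of $E^n$ and quantities already fixed. They never depend on $H$, on the path, or on the parameters $\lambda,\varepsilon,\gamma$ used below. For subspaces from a fixed finite family we have

$$|s_{\sum W_i}|\le C\max_i|s_{W_i}|,\qquad d_{W\cap W'}\le C(d_W+d_{W'}).\tag{1.3}$$

Let $\omega_j(\xi,r)$ be the diameter of the image under $s_j$ of the closed ball of radius $r$ about $\xi_j$. Then

$$\omega_j(\xi,tr)\le2\eta(t)\,\omega_j(\xi,r),\qquad \omega_j(\xi,|\zeta_j-\xi_j|)\le2\eta(1)\,|s_j(\zeta_j)-s_j(\xi_j)|.\tag{1.4}$$

Thus $\omega_j$ changes by a bounded factor when $r$ does, and also when $\xi$ is shifted by a bounded multiple of $r$.

For $J\subset\{1,\dots,p\}$ put $\xi_J=(\xi_j)_{j\in J}$ and $Z_J=\{\xi:\xi_J=0\}$. If $J\ne\emptyset$, put $m_J=\min_{j\in J}\omega_j$, and for $\lambda>0$ let $r_J(\xi,\lambda)$ be the least $r$ with $m_J(\xi,r)=\lambda$. This is a positive 1-Lipschitz function of $\xi_J$. Put $r_\emptyset=0$.

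The first lemma says that moves with small $|\sigma|$ carry a path far only along a subspace on which the gradient is small.

*Lemma 1*

There is a finite family $\mathcal F$ of subspaces, closed under sums, such that for each $\theta\in(0,1)$ there is $\alpha>0$ with the following property. Suppose that $|\sigma|\le\alpha\lambda$ on all moves of a path starting at $\xi^0$, and that each $s_j$ with $j\notin J$ has oscillation at most $\alpha\lambda$. Then some $W\in\mathcal F$ contained in $Z_J$ satisfies

$$|s_W|\le\theta\lambda\ \text{ along the path},\qquad d_W\le P/\alpha+\theta\,r_J(\xi^0,\lambda).\tag{1.5}$$

*Proof.* We use induction on $k=|J|$. Let $\mathcal F_0$ consist of the spans of subsets of $\mathcal A$. For $k=0$ take for $W$ the span of the velocities of the moves. Then $d_W\le P$ and $|s_W|\le C\alpha\lambda$.

For $k\ge1$, form $\mathcal F_k$ by adjoining to $\mathcal F_{k-1}$ the intersections of its members with the spaces $Z_J$, and then all sums. We shall take $\mathcal F=\mathcal F_p$.

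Put $r=r_J(\xi^0,\lambda)$. It suffices to treat paths with $P\le\alpha r$, and to obtain $|s_W|\le\theta\lambda$ and $d_W\le\theta r$ for them. Indeed, cut a general path into consecutive parts with $P_i=\alpha r_i$, where $r_i$ is the value of $r_J$ at the beginning of the part; the last part may have $P_i<\alpha r_i$. Let $W$ be the sum of the subspaces obtained for the parts. Since $s_{Z_J}$ has oscillation at most $p\alpha\lambda$, we get

$$|s_W|\le C(\theta+p\alpha)\lambda,\qquad d_W\le\theta P/\alpha+\theta(r+d_W).$$

This gives (1.5) after decreasing $\theta$ and $\alpha$.

Suppose that the reduced assertion fails. After translation and rescaling we have a sequence of counterexamples with the same $J$, with $\xi^0=0$, $\lambda=r=1$, $\alpha\to0$ and $P\to0$. We pass to subsequences without comment. Write $J=J_0\cup J_1$, where $\omega_j(0,1)$ tends to infinity for $j\in J_0$ and is bounded for $j\in J_1$. The set $J_1$ is not empty, so the induction hypothesis applies to $J_0$.

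By (1.4), $r_{J_0}(\xi,1)\to0$ uniformly when $\xi_J$ is bounded. By (1.1), (1.4) and the Arzelà–Ascoli theorem, the maps $s_j-s_j(0)$, $j\in J_1$, converge locally uniformly to continuous strictly monotone maps $\bar s_j$.

Consider the subspaces $W\in\mathcal F_{k-1}$ contained in $Z_{J_0}$, and discard those for which $|s_W(0)|\to\infty$. For each remaining one, $s_W(\xi)=S_W(\xi_J)+o(1)$ along the path while $\xi_J$ stays bounded. Here $S_W$ is continuous and

$$(S_W(y')-S_W(y),v)=\sum_{j\in J_1}(\bar s_j(y'_j)-\bar s_j(y_j),v_j),\qquad v\in W.\tag{1.6}$$

We claim that the oscillation of $\xi_J$ tends to zero. Otherwise, stop the paths when $|\xi_J|$ reaches a fixed positive value. The sets traced by $\xi_J$ converge, in the Hausdorff metric, to a compact set $Y$ with more than one point. Choose $y\in Y$ at which the fewest of the functions $S_W$ vanish. By continuity, the same functions vanish at all points of $Y$ near $y$.

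Let $\theta'\in(0,1)$ be less than every non-zero $|S_W(y)|$, and let $\alpha'$ correspond to it by the induction hypothesis. Take a small closed ball $B$ about $y$ which does not contain $Y$ and on which each $\bar s_j$ has oscillation less than $\alpha'$. The paths have subpaths on which $\xi_J$ stays in $B$ and joins a point tending to $y$ to a point tending to some $y'\in Y\cap\partial B$.

The induction hypothesis for these subpaths gives a subspace $W\subset Z_{J_0}$ with $|s_W|\le\theta'$ and $d_W\to0$. Hence $W$ was not discarded, $S_W(y)=S_W(y')=0$, and $y'-y=v_J$ for some $v\in W$. As $v_{J_0}=0$, the right-hand side of (1.6) is positive. This contradiction proves the claim.

It follows that the oscillation of $s_j$ tends to zero for $j\in J_1$. The induction hypothesis now applies to the whole path and gives $W$ with $s_W\to0$ and $d_W\to0$. By (1.3) and the claim, $d_{W\cap Z_J}\to0$. This contradicts the choice of the sequence.

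*Lemma 2*

Let $U\ne\{0\}$ be a subspace with $U\cap E_0=\{0\}$, and let $N$ be the set of $j\ge1$ for which $U$ has a non-zero projection onto $E_j$. Let $\Pi\xi$ be the point at which $H$ is least on $\xi+U$, and put $e=e(\xi)=|\xi-\Pi\xi|$. Then:

(1) $|\Pi\xi-\Pi\zeta|\le C\operatorname{dist}(\xi-\zeta,U)$;

(2) there is a finite set $\mathcal G$ of unit vectors of $U$, independent of $H$, such that $\xi$ can be joined to $\Pi\xi$ in time at most $Ce$ with velocities in $\mathcal G$, with $\sigma\ge0$ throughout and $\sigma\ge c\,m_N(\xi,e)$ during an initial time $ce$.

In particular, $e$ is a Lipschitz function and $|s_U(\xi)|\ge c\,m_N(\xi,e)$.

For diagonal quadratic functions, (1) is the boundedness of scaled projections [11]. The proof of (2) adapts the usual decomposition of a vector into conformal circuits.

*Proof.* The point $\Pi\xi$ exists and is unique, because $H$ is strictly convex and coercive on $\xi+U$.

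If (1) fails, then along some sequence of functions and points the direction of $\Pi\xi-\Pi\zeta$ tends to a unit vector $v\in U$. We have $(s(\Pi\xi)-s(\Pi\zeta),v)=0$. But by (1.1), each $j\ge1$ with $v_j\ne0$ eventually makes a positive contribution to this product, and there is at least one such $j$.

For (2), cover each $E_j$, $j\ge0$, by finitely many polyhedral cones in which any two non-zero vectors make an angle less than $\delta/2$. For each product $Q$ of these cones, fix finitely many unit generators of $Q\cap U$. Let $\mathcal G$ consist of their negatives.

The vector $\xi-\Pi\xi$ lies in some $Q\cap U$. So it equals $\sum t_la_l$, with at most $n$ generators $a_l$ and $t_1\ge t_2\ge\dots\ge0$, and we have $e\le\sum t_l\le Ce$. Subtract these terms in turn. The current point $\zeta$ satisfies $\zeta-\Pi\xi\in Q$. So, by (1.1), while the velocity is $-a$,

$$\sigma=(s(\zeta)-s(\Pi\xi),a)\ge\frac\delta2\sum_{j\ge1}|s_j(\zeta_j)-s_j((\Pi\xi)_j)|\,|a_j|.$$

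The first generator has a non-zero component in some $E_j$ with $j\in N$. During the first half of the first segment, $|\zeta_j-(\Pi\xi)_j|\ge ce$. Now (1.4) completes the proof.

*Theorem 1*

There is a constant $C$, depending only on $\mathcal A$, $\eta$ and the decomposition of $E^n$, with the following property. For every function (1.2), and every path with $\sigma>0$ almost everywhere on its moves,

$$L\le C\,(P+|\xi^1-\xi^0|),\tag{1.7}$$

where $\xi^0,\xi^1$ are the initial and final points. If $E_0=\{0\}$ and $\xi^*$ is the minimum point of $H$, then also

$$L\le C\,(P+|\xi^0-\xi^*|).\tag{1.8}$$

*Proof.* For an arbitrary path, on which $\sigma$ may have either sign, and for $\varepsilon>0$, put

$$G_\varepsilon=\int_{\text{moves}}\min(\sigma/\varepsilon,\,1)\,dt .$$

Observe that $\varepsilon G_\varepsilon\le\lambda G_\lambda$ when $\varepsilon\le\lambda$. We shall prove that

$$G_\varepsilon\le C(P+d).\tag{1.9}$$

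For a closed path (1.9) gives $G_\varepsilon\le CP$, since we may go round the path many times. To obtain (1.7), close the path by a disturbance and let $\varepsilon\to0$. To obtain (1.8), first continue the path to $\xi^*$ by Lemma 2 with $U=E^n$, using $\mathcal A\cup\mathcal G$ in place of $\mathcal A$.

We prove (1.9) for all finite $\mathcal A$ by induction on $p+n$, the case $n=0$ being trivial.

**1.** Fix $K>0$ and, if $E_0\neq\{0\}$, a unit vector $v\in E_0$. *If some $s_j$ has oscillation at most $K\lambda$ on the path, or if $|(b,v)|\le K\lambda$, then*

$$G_\lambda\le C(P+d),\quad\text{and } G_\lambda\le CP \text{ for a closed path}.\tag{1.10}$$

Write $H=\tilde H+\psi$, where $\psi=h_j(\xi_j)-(s_j(\xi^0_j),\xi_j)$ in the first case and $\psi=(b,v)(v,\xi)$ in the second. The induction hypothesis applies to $\tilde H$. In the first case $E_j$ becomes part of $E_0$. In the second, $\tilde H$ is constant along $v$, and we project the path and $\mathcal A$ onto $v^\perp$.

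Let $\sigma=\tilde\sigma+\sigma_\psi$ be the corresponding decomposition. Since $|\nabla\psi|\le K\lambda$ on the path,

$$\min(\sigma,\lambda)\le\min(\tilde\sigma,(K+1)\lambda)+\sigma_\psi .$$

As $\psi$ is convex, its values at the ends differ by at most $K\lambda d$. So the integral of $\sigma_\psi$ over the moves is at most $K\lambda(P+d)$. This proves the first part of (1.10), and the second follows by repeating the path.

**2.** *Suppose that a path satisfies $G_\lambda\le C_1(P+d)$. Relabel as disturbances the parts of moves where $|\sigma|>\alpha\lambda$, with $0<\alpha\le1$, and suppose that the new path satisfies $G'_\varepsilon\le C_2(P'+d)$. If $\alpha\lambda\ge(C_2+2)\varepsilon$, then the original path satisfies (1.9), with $C$ depending only on $C_1,C_2,\alpha$.*

Let $L^+$ and $L^-$ be the durations of the moves with $\sigma>\alpha\lambda$ and $\sigma<-\alpha\lambda$. Then

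$$G_\varepsilon\le C_2(P+L^++L^-+d)+L^+-\frac{\alpha\lambda}{\varepsilon}L^-\le C_2(P+d)+(C_2+1)L^+ .$$

We may assume that $G_\varepsilon\ge0$. The inequality $\lambda G_\lambda\ge\varepsilon G_\varepsilon+(\alpha\lambda-\varepsilon)L^+$ then gives $L^+\le2C_1(P+d)/\alpha$, as required.

**3.** Call a path *$K$-good* if $G_\varepsilon\le K(P+d)$ for each of its subpaths, and if this remains true when parts of moves are relabelled as disturbances. We prove the following assertion by induction on $\dim U$.

*For each subspace $U$ and each $K$ there is $C$ such that a path cut into $K$-good pieces $I_i$ satisfies*

$$G_\varepsilon\le C\Big(P+d+\sum_i d_U(I_i)\Big).\tag{1.11}$$

For $U=\{0\}$ this is obvious. For $U=E^n$ it gives (1.9), because a single segment is $K$-good with $K$ depending only on $\mathcal A$.

Let $U\ne\{0\}$. At the beginning and at the end of each piece $I_i$, insert a disturbance with velocity zero and duration $d_U(I_i)$. The pieces remain good. A path with such a partition will be called *prepared*, and it suffices to prove (1.9) for prepared paths. The partition induced on any subpath of a prepared path satisfies

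$$\sum_i d_U(I_i)\le P+d_U(I_{\rm first})\le P+d.\tag{1.12}$$

**4.** *There are $\alpha\in(0,1]$ and $C_2$ such that a subpath of a prepared path is $C_2$-good whenever, for some $\gamma>0$, we have $|s_U|\ge\gamma$ along it and $|\sigma|\le\alpha\gamma$ on its moves.*

We prove this, with constants $\alpha_k$, under the additional assumption that the $s_j$ have oscillation at most $\alpha_k\gamma$ for all $j$ outside a set $J$ with $k$ elements. The case $k=p$ is the one required. The assumptions pass to subpaths and survive relabelling, so only (1.9) has to be checked.

For $k=0$, let $W$ be the span of the velocities of the moves. If $\alpha_0$ is small, then $|s_W|<\gamma$, so $U\cap W\ne U$. Also $\sum d_W(I_i)\le P$. Now apply (1.11) for $U\cap W$, together with (1.3) and (1.12).

For $k\ge1$, put $\lambda=\beta\gamma$ with a small fixed $\beta\le\alpha_{k-1}$, and take $\alpha_k$ small compared with $\beta$. Cut the path into *phases*. A phase beginning at $\xi$ lasts until $\xi_J$ has moved a distance $r=r_J(\xi,\lambda)$. On each phase some $s_j$ with $j\in J$ has oscillation at most $\lambda$. So the phases are good, by the case $k-1$.

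Lemma 1, with $\theta=1/2$, gives for the $l$-th phase a subspace $W_l\subset Z_J$ with $|s_{W_l}|\le\lambda/2$ and $d_{W_l}\le CP+r/2$ on that phase. For every phase except the last we have $d_{W_l}\ge r$, and therefore $d_{W_l}\le2CP$.

Put $W=\sum W_l\in\mathcal F$. The oscillation of $s_{Z_J}$ is at most $p\alpha_k\gamma$. Hence $|s_W|\le C\lambda<\gamma$ by (1.3) and the choice of $\beta$. Again $U\cap W\ne U$, and the sum of $d_W$ over the phases is at most $C(P+d)$.

We now have two partitions into good parts, the pieces and the phases. Form a third as follows: from the current time, go to the later of the ends of the current piece and the current phase. Each new part lies in a piece or in a phase, and so is good. Each piece and each phase overlaps at most two new parts. Consequently the sums of both $d_U$ and $d_W$ over the new parts are at most $C(P+d)$. It remains to apply (1.3) and (1.11) for $U\cap W$.

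**5.** Suppose that $U$ contains a unit vector $v\in E_0$, and put $\gamma=|(b,v)|$. Then $|s_U|\ge\gamma$ everywhere. If $\alpha\gamma<(C_2+2)\varepsilon$, inequality (1.9) follows from step 1 with $\lambda=\varepsilon$. Otherwise it follows from steps 1, 2 and 4 with $\lambda=\gamma$.

**6.** Suppose finally that $U\cap E_0=\{0\}$, and use the notation of Lemma 2. Close the prepared path by a disturbance with its two pauses, which adds at most $3d$ to $P$. Repeat the closed path many times. It suffices to show that $G_\varepsilon\le CP+O(1)$, where the last term is independent of the number of repetitions.

We shall fix a large $M$, and then a large $\Lambda$. Cut the path into *periods*. For a period beginning at $\xi^0$, let $w$ be the value of $d_U$ for the remainder of the current piece, and put

$$\rho=\max\{e(\xi^0),\ r_N(\xi^0,\Lambda\varepsilon),\ w\}.$$

The period ends at the first of the following events:

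(a) $|\xi-\xi^0|=M\rho$;

(b) the duration of its disturbances reaches $\rho$;

(c) $e(\xi)=\rho/2$, this event being used only if $\rho=e(\xi^0)$.

The numbers $\rho$ are bounded above and away from zero, independently of the number of repetitions. In particular there are finitely many periods. On each of them $P\le\rho$, $d\le2M\rho$ and, by (1.12), $d_U\le2\rho$.

Consider a period which ends at $\xi^1$ by (a). The constants in this paragraph do not depend on $M$ or $\Lambda$. By Lemma 2, $|\Pi\xi^1-\xi^0|\le C\rho$, so $M\rho/2\le e(\xi^1)\le2M\rho$ for large $M$. Continue the period to $\Pi\xi^1$ by the moves of Lemma 2, and return to $\xi^0$ by a disturbance. Put $\lambda=m_N(\xi^0,M\rho)\ge\Lambda\varepsilon$. The closed path stays within $CM\rho$ of $\xi^0$, so some $s_j$ has oscillation at most $C\lambda$ on it. By (1.10) for $\mathcal A\cup\mathcal G$, it has $G_\lambda\le C\rho$. The added moves contribute at least $cM\rho$. Fix $M$ so large that the period itself has $G_\lambda\le-\rho$. Then

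$$G_\varepsilon\le(\lambda/\varepsilon)\,G_\lambda\le-\Lambda\rho.\tag{1.13}$$

Next consider any period with $\rho=e(\xi^0)$, and put $\lambda=m_N(\xi^0,\rho)\ge\Lambda\varepsilon$. Some $s_j$ has oscillation at most $C\lambda$ on it. Since $e\ge\rho/2$ throughout, Lemma 2 and (1.4) give $|s_U|\ge c\lambda$. Steps 1, 2 and 4 show that, for all sufficiently large $\Lambda$,

$$G_\varepsilon\le C_3\rho,\quad\text{with } C_3 \text{ independent of }\Lambda.\tag{1.14}$$

A period with $\rho=w$ lies in one good piece, because of the pause at the end of that piece. On a period with $\rho=r_N(\xi^0,\Lambda\varepsilon)$, some $s_j$ has oscillation at most $C\Lambda\varepsilon$, and step 1 applies with $\lambda=\varepsilon$. Thus every period satisfies

$$G_\varepsilon\le C(\Lambda)\rho.\tag{1.15}$$

Group each period which ends by (a) or (b) with the periods ending by (c) which immediately follow it. If the first period of the group has scale $\rho$, then $e\le CM\rho$ at its end, and the subsequent scales are halved each time. By (1.14), the subsequent periods contribute at most $2CMC_3\rho$.

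Fix $\Lambda\ge2CMC_3$ large enough for (1.14). By (1.13), a group whose first period ends by (a) makes a non-positive contribution. By (1.15), a group whose first period ends by (b) contributes at most $C\rho$, and here $\rho$ is the duration of the disturbances in that period. There remain the initial run of periods ending by (c) and the last, incomplete period. These contribute $O(1)$.

This proves (1.11), and with it the theorem.

*Note 1.* A continuous function on a compact interval will be called *piecewise regular* if the interval can be cut into finitely many parts, on each of which the function is affine or agrees with a regular function. Inequality (1.7) remains true, with a constant which also depends on these parts, when some of the summands in (1.2) are such functions of one variable.

Indeed, if the points of division are $t_0<\dots<t_k$, replace the variable $t$ by the $k$ variables $\min(\max(t,t_{l-1}),t_l)$. Up to a constant, $H$ has the form (1.2) in the new variables. The substitution does not increase distances, and the new moves again have only finitely many velocities.

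*Note 2.* A convex function on an open interval which is semialgebraic or real-analytic is piecewise regular on compact subintervals. For on each side of each point $t_0$, its Puiseux or Taylor series shows that it is either affine or has second derivative between two positive multiples of $|t-t_0|^\kappa$, with $\kappa>-1$. Such a second derivative extends to the whole line with the same kind of bounds. The assertion follows by compactness.

A function $h$ which is strongly convex and has a Lipschitz gradient near the origin also agrees with a regular function near the origin. One may take $\chi h+K(|x|-r)_+^2$, where $r$ is small, $K$ is large, and the smooth function $\chi$ equals 1 for $|x|\le2r$ and 0 for $|x|\ge3r$.

## 2. The multipliers in problems of convex programming

Let $f$ be strictly convex and differentiable on an open convex set $S\subset E^n$, with gradient $g$, and put $D(x,y)=f(x)-f(y)-(g(y),x-y)$. Consider the problem of minimizing $f$ over $S$ subject to

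$$(A_i,x)\ge b_i\quad(i\in I_1),\qquad (A_i,x)=b_i\quad(i\in I_2).\tag{2.1}$$

Here the $A_i\ne0$ are the finitely many rows of a matrix $A$. We assume that (2.1) has a solution $z\in S$.

The method of [1] starts from a pair $x^0\in S$, $u^0$ with $g(x^0)=u^0A$ and $u_i^0\ge0$ for $i\in I_1$. At the $k$-th iteration an index $i=i_k$ is chosen, and the following operations are performed.

1. Find $y\in S$ and $\mu$ such that $g(y)=g(x^k)+\mu A_i$ and $(A_i,y)=b_i$.
2. Put $t_k=\mu$ if $i\in I_2$, and $t_k=\max(\mu,-u_i^k)$ if $i\in I_1$.
3. Add $t_k$ to $u_i^k$ to obtain $u^{k+1}$, and find $x^{k+1}\in S$ from $g(x^{k+1})=g(x^k)+t_kA_i$.

As in [1], these operations are assumed to be possible in $S$. The sequence $\{i_k\}$ is the control.

We call $f$ *admissible* at a point if, near that point, it is a sum of functions of disjoint groups of variables, each of which either agrees with a regular function or is a piecewise regular function of one variable. By Note 2, a summand may be any of the following:

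- a strongly convex function with Lipschitz gradient;
- a semialgebraic or real-analytic function of one variable;
- a power, greater than 1, of the Euclidean norm of a group of variables.

*Theorem 2*

Let the control be arbitrary, and suppose that $\{x^k\}$ has a limiting point $x^*\in S$ at which $f$ is admissible. Then

$$\sum_k|u^{k+1}-u^k|<\infty,$$

so that $u^k$ tends to a limit $u^*$ and $x^k\to x^*$. If each index occurs infinitely often, then $x^*$ solves the problem and $u^*$ is a vector of Lagrange multipliers.

*Proof.* **1.** Following [1], put $\varphi_k=f(x^k)-(u^k,Ax^k-b)$. From $g(x^k)=u^kA$ we obtain

$$f(z)-\varphi_k\ge D(z,x^k),\qquad \varphi_{k+1}-\varphi_k=D(x^{k+1},x^k)+t_k\big(b_i-(A_i,x^{k+1})\big).\tag{2.2}$$

The last term is non-negative. It vanishes if $t_k=\mu$. Otherwise $\mu<t_k\le0$, and the monotonicity of $g$ gives $(A_i,x^{k+1})\ge b_i$. Hence $\varphi_k$ increases to a finite limit, and both terms on the right of the second formula are summable.

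**2.** The map $g$ is a homeomorphism onto an open set. Put $\xi^k=g(x^k)$ and $\xi^*=g(x^*)$. Let $B$ be a small closed ball about $\xi^*$, and on $B$ put

$$H(\xi)=D(x^*,g^{-1}(\xi)).$$

This is the conjugate of $f$ plus an affine function. Its gradient is $g^{-1}(\xi)-x^*$, and it vanishes only at $\xi^*$. Conjugation preserves regularity, so Note 1 applies to $H$ on $B$.

We may normalize the rows so that $|A_i|=1$. Join $\xi^k$ to $\xi^{k+1}$ with velocity $\pm A_i$, in time $|t_k|$, and suppose that this segment lies in $B$.

If $(A_i,x^*)=b_i$, label the segment as a move. On it $\sigma=\operatorname{sgn}(t_k)\,(b_i-(A_i,g^{-1}(\xi)))$. This quantity strictly decreases and, by step 1, is non-negative at the end. So $\sigma>0$ before the end.

If $(A_i,x^*)\ne b_i$, label the segment as a disturbance. For $B$ small enough, $|b_i-(A_i,x^{k+1})|$ is bounded away from zero, and (2.2) gives $|t_k|\le C(\varphi_{k+1}-\varphi_k)$.

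**3.** Since $D(x^{k+1},x^k)\to0$ and $f$ is strictly convex, the steps which begin in $B$ have lengths tending to zero. Start from a large $k$ for which $\xi^k$ is close to $\xi^*$. While the path stays in $B$, the function $H$ increases only on disturbances, whose total duration is arbitrarily small. But $H$ is bounded away from zero on the part of $B$ outside the concentric ball of half the radius. Therefore the path never leaves this smaller ball.

Theorem 1 and Note 1 now bound the total duration of the moves. Thus $\sum|t_k|<\infty$, and both sequences converge.

Immediately after the index $i$ is treated, the $i$-th constraint holds and $u_i((A_i,x)-b_i)=0$. If every index occurs infinitely often, these relations hold for $(x^*,u^*)$. Together with $g(x^*)=u^*A$ and $u_i^*\ge0$ for $i\in I_1$, they are the Kuhn–Tucker conditions. The theorem is proved.

*Note 3.* By (2.2), a limiting point in $S$ exists whenever the sets $\{x\in S:D(z,x)\le K\}$ are compact. Thus the theorem applies to $\sum|x_j|^{q_j}$, with arbitrary $q_j>1$, for every consistent system (2.1). It applies to $\sum x_j\ln x_j$ whenever (2.1) has a positive solution.

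*Note 4.* Let all the constraints be equations, and let $f=\sum w_jf_j(x_j)$ on $E^n$, where the $x_j$ are disjoint groups of variables, the $f_j$ are $\eta$-regular and $w_j>0$. Every step is then a move of descent for $D(z,g^{-1}(\xi))$, and (1.8) gives

$$\sum_k|u^{k+1}-u^k|\le C\,|g(x^0)-g(z)|.$$

The constant depends on $A$, $\eta$ and the grouping of the variables. It is independent of the control, of $b$ and of the weights $w_j$.

Theorem 1 also applies directly to coordinate descent.

*Theorem 3*

Let $\Phi(u)=\sum_j h_j((c_j,u))$ be a finite sum, where each $h_j$ is a convex function on the line which is semialgebraic or real-analytic. Let $\{u^k\}$ be a bounded sequence in which each step changes one coordinate, and suppose that $\Phi$ strictly decreases along each segment $[u^k,u^{k+1}]$. Then $\sum|u^{k+1}-u^k|<\infty$.

*Proof.* Pass to the variables $\xi_j=(c_j,u)$, and take as time a fixed multiple of the length of the path in the variables $u$. The path is bounded, has finitely many velocities, and satisfies $\sigma>0$ almost everywhere. Apply (1.7) and Notes 1 and 2.

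No assumption is made about the order of the coordinates or about how short the steps may be, so steps truncated by constraints are allowed. The functions $\Phi$ include the objectives of $\ell_q$ ($q>1$ rational), Huber and logistic regression, with or without an $\ell_1$ penalty. In this generality the limit need not be a minimum point.

We end with an example which shows that Theorem 2 does not extend to all semialgebraic or analytic objectives. Consider the problem of minimizing

$$f(x,y,z)=x^4y+x^2y^2+7y^2+7(x^2+y^2)^3+\tfrac12(z-1)^2\tag{2.3}$$

subject to the following conditions, treated cyclically in the order written:

$$x-z\ge0,\qquad y\ge0,\qquad -x\ge0,\qquad -y\ge0.\tag{2.4}$$

The Hessian of $7(x^2+y^2)^3$ is at least $42x^4$ times the identity. So the Hessian of $f$ in $(x,y)$ is at least

$$\begin{pmatrix}y^2+6x^4&4x^3+4xy\\4x^3+4xy&14+42x^4\end{pmatrix}.$$

This matrix is positive definite away from the origin, because $14+42x^4>48x^2$ and $(4x^3+4xy)^2\le32x^2(x^4+y^2)$. Hence $f$ is strictly convex. It grows faster than linearly, so the method is well defined. The solution is the origin, and $(1,0,1,0)$ is a vector of multipliers.

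Start from the unconstrained minimum $(0,0,1)$, with $u^0=0$. Suppose that a cycle begins at $(0,0,r)$, where $0<r\le1$. The first step leads to a point $(q,y,q)$ with

$$f_x=t>0,\qquad f_y=0,\qquad q=r-t.$$

Since $f_x$ has the sign of $x$, we have $0<q<r$. The equation $f_y=0$ gives $-q^4/14\le y<0$. Substituting in $f_x=4q^3y+2qy^2+42q(q^2+y^2)^2$, we obtain

$$41q^5\le t\le43q^5.$$

The second step makes $y=0$ and keeps $f_x=t$. Then $42x^5=t$, and $u_2$ increases by $f_y=x^4=(t/42)^{4/5}$. The third step makes $x=0$ and keeps $f_y$, so that $y>0$. The fourth increases $u_4$ by the same amount as $u_2$ and leads to $(0,0,q)$.

Thus the successive values of $r$ satisfy $41r_{k+1}^5\le r_k-r_{k+1}\le43r_{k+1}^5$. Hence $r_k\to0$, and

$$43\sum_k r_{k+1}^4\ge\sum_k\frac{r_k-r_{k+1}}{r_{k+1}}\ge\sum_k\ln\frac{r_k}{r_{k+1}}=\infty .$$

The primal sequence tends to the solution, but $u_2^k$ and $u_4^k$ tend to infinity. The multipliers have no limiting point, although the dual problem is solvable.

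We have not settled whether Theorem 2 holds for every separable strictly convex differentiable $f$. The proofs of Lemma 1 and of step 6 of Theorem 1 depend on the inequalities (1.4), which fail, for instance, near a point where a summand is flatter than every power.
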